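\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsthm,amssymb,amsmath,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Discrete Dubins Reachability among Polygons Is Undecidable\\ for Acute Turn Bounds Not Dividing $\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{discrete Dubins path} is a shortest polygonal path whose turns are at most $\theta$ and whose edges, with isolated exceptions, have length at least 1. Without obstacles, such paths are built like smooth shortest paths of bounded curvature [Eriksson-Bique, Kirkpatrick, and Polishchuk, 2012]. Among polygonal obstacles, one can decide whether a smooth path of bounded curvature exists [Fortune and Wilfong, 1991].

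We show that discretization destroys decidability. For every acute $\theta$ that does not divide $\pi$, such as $\theta=2\pi/n$ with $n\ge5$ odd, there is one fixed polygonal scene in the plane in which it is undecidable whether a fixed target can be reached from a given start configuration. Paths may touch the obstacles, and some obstacles touch each other at corners. If short edges are forbidden altogether, as in route planning with a minimum leg length and a maximum turn, the same holds in an ordinary polygon with holes.
\end{abstract}

\section{Introduction}
The route of an aircraft is usually given as a list of waypoints. The limited turning ability of the aircraft then becomes a pair of rules: do not turn much at a waypoint, and do not put waypoints close together. Eriksson-Bique, Kirkpatrick and Polishchuk~\cite{ekp} made these rules into a discrete model of curvature-constrained motion. They described its shortest paths in the empty plane, and recovered the theorem of Dubins~\cite{dubins} in the limit.

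Much of the appeal of the model is that polygonal paths seem easier to plan than smooth ones. We test this on the basic planning question: is there a path that avoids given polygonal obstacles?

\paragraph{Angles and lengths}
We take the length parameter of~\cite{ekp} as the unit, and call an edge \emph{short} if its length is less than 1.

\begin{definition}[\cite{ekp}]
A polygonal path is a \emph{discrete curvature-constrained path} if
\begin{enumerate}
\item it turns by at most $\theta$ at each vertex;
\item no two consecutive edges are short;
\item whenever it turns the same way at both ends of a short edge, the two turns add up to at most $\theta$.
\end{enumerate}
\end{definition}
We call such a path \emph{long-legged} if it has no short edge. Thus a long-legged path is just a polygonal path with edges of length at least 1 and turns at most $\theta$.

Throughout the paper,
\begin{equation}\label{eq:theta}
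0<\theta<\pi/2\quad\text{and}\quad \pi/\theta\notin\mathbb Z .
\end{equation}
The angles considered in~\cite{ekp} are $\theta=2\pi/n$. They satisfy~\eqref{eq:theta} for all odd $n\ge5$, so arbitrarily fine discretizations are covered.

\paragraph{Configurations and scenes}
A \emph{configuration} $(u,U)$ consists of a point and a unit vector. As in~\cite{ekp}, a path from $u$ to $v$ goes \emph{from $(u,U)$ to $(v,V)$} if it still obeys the rules after we add a \emph{pre-edge} from $u-U$ to $u$ and a \emph{post-edge} from $v$ to $v+V$.

A \emph{scene} is a compact polygonal region; its complement forms the obstacles. A path in the scene may touch the boundary and may cross itself. A \emph{pinhole} is a point of the scene at which two obstacle corners meet. By a \emph{polygon with holes} we mean a scene bounded by pairwise disjoint simple polygons; it has no pinholes.

\subsection{Related work}
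Fortune and Wilfong~\cite{fw} decide in exponential time whether a smooth path of bounded curvature joins two configurations among polygonal obstacles. Finding a shortest such path is NP-hard~\cite{rw,kkp}, and approximation algorithms are known~\cite{aw,bk}. Long-legged paths are a common model in aircraft route planning, where they are found by heuristic search~\cite{szczerba}. The nearest hardness result that we know for polygonal paths is by Depian et al.~\cite{depian}: it is NP-hard to join two points of a polygonal domain by a non-crossing path with a given number of unit edges. They too use thin corridors to control the vertices of a path. We know of no earlier result on the decidability of either of our two problems.

Storing data in the position of a path goes back to Canny and Reif~\cite{cr}. It has given undecidability for particle motion and ray tracing in three dimensions~\cite{moore,rty}. Planning under arbitrary semialgebraic constraints is undecidable as well~\cite{vr}. For computation with a single real number, Kurganskyy, Potapov and Sancho-Caparrini~\cite{kps} obtain undecidability from nonlinear piecewise maps; see also the recent result on $2\times2$ matrices in~\cite{qsdl}. Our gadgets supply only an inexact nonlinear operation, so we design a machine that tolerates the error. Its starting point is a variant of the shift problem for automata of Endrullis, Shallit and Smith~\cite{ess}.

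\subsection{Our approach}
For every $\theta$ satisfying~\eqref{eq:theta} we reduce the halting problem to reachability in a fixed scene, where only the start point varies. For discrete curvature-constrained paths the scene has pinholes (Theorem~\ref{thm:short}). For long-legged paths it is a polygon with holes (Theorem~\ref{thm:long}).

The main difficulty is that a path seems unable to remember a real number. Wherever there is room for many paths, there seems to be room to drift from one of them to another. We get around this by using the fact that a discrete circle is not round. About half of a discrete circle can be wedged between two parallel walls so that it slides freely but can rotate in only one direction. Two such arcs, joined by the sharpest turn allowed, block each other's rotation. A path through them has to consist of exact translates of the arcs, and the amount of translation is a real number carried without error.

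Section~\ref{sec:machine} describes a machine with one real register that has an undecidable acceptance problem. Section~\ref{sec:hooks} proves the rigidity of the wedged arcs. Sections~\ref{sec:short} and~\ref{sec:long} assemble them into scenes that simulate the machine. Two technical proofs are in the appendix.

\section{A machine with one register}\label{sec:machine}
\subsection{Words and their shifts}
\begin{lemma}\label{lem:words}
There are an alphabet $\Sigma=\{1,\dots,H\}$ with a distinguished letter $\$$, and a finite automaton $\mathcal A$ over $\Sigma\times(\Sigma\cup\{0\})$, such that the halting problem reduces to the following set $Y$. A word $y$ is in $Y$ if there are $s\ge1$ and a word $w_1\dots w_T$, ending in $y\$$ and containing no other $\$$, for which $\mathcal A$ accepts
\[(w_1,w_{1-s})(w_2,w_{2-s})\dots(w_T,w_{T-s}).\]
Here $w_i$ is read as $0$ for $i\le0$.
\end{lemma}
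\begin{proof}
Take a universal Turing machine whose tape extends to the left and whose head starts on the last input symbol. Record the state in the scanned cell. The automaton checks three things.

First, $w=C_j\#C_{j-1}\#\dots\#C_0\$$, where all $C_i$ have length $s-1$. For this it checks that the first separator is at the last position with second component 0, and that afterwards $w_i$ is a separator exactly when $w_{i-s}$ is. Second, $C_0$ is an initial configuration padded with blanks, and $C_j$ contains the halting state. Third, each $C_{i+1}$ follows from $C_i$ in one step; the automaton sees these two words side by side.

If $y$ is a blank followed by an initial configuration, then $y\in Y$ exactly when the machine halts from that configuration.
\end{proof}

\subsection{Squaring shifts a word}
If the digits of a number contain two markers and a word, then the digits of its square contain two superimposed copies of the word, shifted by the distance between the markers. Our machine writes such a number, squares it approximately, and runs $\mathcal A$ on the result.

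Fix a sign $\sigma=\pm1$ and a constant $\Gamma>0$. Let $g=4H+4$ and $a=g+1$, so that $g^2>2(aH+g)$. Choose an integer $b\ge2$ with
\begin{equation}\label{eq:base}
a^2\sum_{i\ge1}(i+6)b^{-i}+8\Gamma a^3/b<1/3 .
\end{equation}
Let $\eps=b^{-N}$, where $N\ge0$ is any integer. The machine is a finite directed graph, independent of $N$. We call its nodes \emph{states} and its arcs \emph{instructions}. At every state the register $x$ must satisfy $|x|\le\eps/3$. There are three kinds of instructions:
\begin{align*}
\text{push }d:&\quad x\mapsto(x+\eps d)/b,\\
\text{pop }d:&\quad x\mapsto bx-\eps d,\\
\text{square}:&\quad x\mapsto\text{any $z$ with }|z-x-\sigma x^2|\le\Gamma x^3 .
\end{align*}
For a word $y$ without $\$$, the initial value $x_y$ is $\eps$ times the base-$b$ fraction with digits $y\$$.

In its initial state the machine pushes any number of letters other than $\$$. It then pushes $g$, any number of zeros, $1$, any number of zeros, $a$, and any number of zeros. By~\eqref{eq:base} the register stays in $(0,\eps/3]$. Next the machine squares, once. It then pops a sequence of the form
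\begin{equation}\label{eq:first}
0^*\;a\;0^*\;1\;0^*\;g\;\Sigma^+\;0^+ ,
\end{equation}
followed by $\sigma$ times a sequence of the form
\begin{equation}\label{eq:second}
(a^2)\;0^*\;(2a)\;0^*\;1\;0^*\;(2ag)\;e_1\dots e_t,\qquad e_i=2(au_i+v_i).
\end{equation}
Here $u_i\in\Sigma$, $v_i\in\Sigma\cup\{0,g\}$, $u_t=\$$, and $\mathcal A$ must accept $(u_1,v_1)\dots(u_t,v_t)$ with $g$ read as 0. These sequences form a regular language, so finitely many states suffice. The last pop leads to the single accepting state.

\begin{lemma}\label{lem:machine}
If some run from $x_y$ accepts, then $y\in Y$. If $y\in Y$, then the pushes can be chosen so that the run can be completed to an accepting one, whichever value the squaring returns.
\end{lemma}
\begin{proof}
Before the squaring the register holds
\[x=ab^{-p}+b^{-q}+\sum_{i=0}^Tw_ib^{-m-i},\qquad N<p<q<m,\]
where $w_0=g$ and $w_1\dots w_T$ ends in $y\$$. Put $s=q-p$, and let $w_i=0$ for $i<0$ and for $i>T$. Let $x_j$ be the digit of $x$ at $b^{-j}$, and let
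\[c_j=x_j+\sigma\sum_{i+i'=j}x_ix_{i'} ,\]
so that $x+\sigma x^2=\sum c_jb^{-j}$. At most four terms of the sum defining $c_j$ involve position $p$ or $q$. At most $\max(0,j-2m+1)$ other terms are nonzero. Hence $|c_{j+i}|\le a^2(i+6)$ for $j\le2m$ and $i\ge1$. Also $x\le2ab^{-p}$. By~\eqref{eq:base}, every result $z$ of the squaring satisfies
\[b^j\Bigl|z-\sum_{i\le j}c_ib^{-i}\Bigr|<\frac13\qquad\text{for all } j\le J:=\min(2m,\,3p-1).\]
In particular $|z|<\eps/3$. After popping $d_{N+1},\dots,d_j$, the register holds $\eps b^j(z-\sum_{N<i\le j}d_ib^{-i})$. By induction on $j\le J$, the pop at position $j$ keeps the register in range if and only if $d_j=c_j$.

Suppose that the run accepts. The first $c_j$ with $|c_j|>a$ is $c_{2p}$, and $2p\le J$. So the sequence~\eqref{eq:first} ends at position $2p-1$. It therefore contains all of $w$ and a zero after it, which gives
\begin{equation}\label{eq:room}
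m+T+1\le2p-1 .
\end{equation}
From position $2p$ on, $\sigma c_j$ is the coefficient of the square alone. The first two nonzero coefficients are $a^2$ at $2p$ and $2a$ at $p+q$. The third is at $\min(2q,p+m)\le J$. It would be at least $2ag$ if $p+m\le2q$, while~\eqref{eq:second} requires it to be 1. So $2q<p+m$, and the fourth nonzero coefficient is $2ag$ at $p+m$.

Let $i^*=\min(m-p,T+1)$. By~\eqref{eq:room}, $p+m+i^*\le J$. For $1\le i<i^*$ we have
\[\sigma c_{p+m+i}=2(aw_i+w_{i-s}).\]
At $i=i^*$ the coefficient is at least $g^2$ if $i^*=m-p$, and at most $2g$ otherwise. Neither is a possible value of $e_i$. Hence $t<i^*$. Since $v_i<a$, we get $(u_i,v_i)=(w_i,w_{i-s})$ for $i\le t$. Finally, $u_t=\$$ forces $t=T$, so $y\in Y$.

Conversely, let $w$ and $s$ witness $y\in Y$. Take $q=p+s$ and $m=p+2s+T+1$, with $p>N$ so large that~\eqref{eq:room} holds. Then $2q<p+m$ and $i^*=T+1$. Popping $c_{N+1},\dots,c_{p+m+T}$ completes an accepting run.
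\end{proof}

\section{Hooks, clamps and corridors}\label{sec:hooks}
Put $k=\lceil\pi/\theta\rceil$ and $r=\pi-(k-1)\theta$. By~\eqref{eq:theta}, $k\ge3$ and $0<r<\theta$. We will often use the following consequence of the rules.

\begin{lemma}\label{lem:turn}
In a discrete curvature-constrained path, the directions of a non-short edge and of the next non-short edge differ by at most $\theta$.
\end{lemma}
\begin{proof}
At most one short edge lies between them. If its two turns go the same way, their sum is at most $\theta$. Otherwise the net turn is no larger than one of them.
\end{proof}

\subsection{Wedged arcs have little ``freedom''}
\begin{definition}
An \emph{opening hook} is a chain of $m\ge2$ unit edges, called \emph{links}, with directions
\[\alpha_j=\beta+(m-j)\theta\quad(j=1,\dots,m),\qquad\text{where }\alpha_1=\pi-\beta'\text{ and }0<\beta'<\beta<\theta .\]
Its \emph{walls} are the horizontal lines through its two endpoints (Fig.~\ref{fig:hook}, left). A \emph{closing hook} is the mirror image of an opening hook in a vertical line, traversed backwards.
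\end{definition}
The \emph{free side} of a wall is the closed halfplane containing the hook. The \emph{heading} of a wall is the direction along it that is nearer to the direction of the adjacent link. For the opening hook above, the headings are $\pi$ and $0$. Both hooks as defined turn right. We also use all congruent copies, including the mirror images, which turn left.

To \emph{shift a hook by $x$} is to translate it by $x$ along the heading of the wall that it meets at angle $\beta$. A hook is \emph{ordinary} if $m=k$. In that case $\beta+\beta'=r$, and $\beta$ can be any angle in $(r/2,r)$.

\begin{figure}\centering
\begin{tikzpicture}[scale=1.5]
\draw[gray,line width=1.5pt] (-1.3,0)--(0.6,0) (-1.3,1.844)--(0.6,1.844);
\draw[thick,->] (0,0)--(-0.921,0.391)--(-0.955,1.390)--(-0.064,1.844);
\node at (-0.8,0.15) {\small$\beta'$};\node at (-0.8,1.68) {\small$\beta$};
\begin{scope}[xshift=3.4cm]
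\draw[gray,line width=1.5pt] (-0.3,0)--(0.1,0) (-0.3,1.844)--(0.17,1.844)
 (0.5,1.812)--(0.97,1.721) (0.2,-0.008)--(0.6,-0.086);
\draw[thick] (0,0)--(-0.921,0.391)--(-0.955,1.390)--(-0.064,1.844);
\draw[thick,dashed] (-0.064,1.844)--(0.732,1.767);
\draw[thick,->] (0.732,1.767)--(1.520,1.152)--(1.295,0.177)--(0.317,-0.031);
\end{scope}
\end{tikzpicture}
\caption{Left: an opening hook between its walls, for $\theta=65^\circ$. It cannot rotate clockwise. Right: a short clamp, with the coupling dashed.}\label{fig:hook}
\end{figure}

The condition $\beta'<\beta$ is what wedges the hook. It gives $\pi/2<(\alpha_1+\alpha_j)/2<\pi$, and so
\begin{equation}\label{eq:cos}
\sum_{i\le j}\cos\alpha_i=\cos\frac{\alpha_1+\alpha_j}2\cdot\frac{\sin(j\theta/2)}{\sin(\theta/2)}<0\qquad(j=1,\dots,m).
\end{equation}

Say that a path \emph{shadows} a chain if the non-short edges of the two correspond in order, with corresponding endpoints sufficiently close. The path may have short edges in between. It \emph{respects} a wall if the endpoint corresponding to the wall's vertex is on the free side.

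\begin{lemma}\label{lem:hook}
Suppose that a discrete curvature-constrained path shadows the opening hook above, with non-short edges $E_1,\dots,E_m$, and respects both walls. Then the direction of $E_m$ is at least $\beta$. If it equals $\beta$, then the subpath from $E_1$ to $E_m$ is a shift of the hook.
\end{lemma}
\begin{proof}
Let $E_j$ have direction $\alpha_j+\delta_j$. By Lemma~\ref{lem:turn}, $\delta_1\le\dots\le\delta_m$. A short edge between $E_j$ and $E_{j+1}$ deviates by at most $\theta$ from each of them. Its direction thus lies in $[\alpha_{j+1}+\delta_j,\alpha_j+\delta_{j+1}]\subset(0,\pi)$, so it climbs. The total climb is at most the distance between the walls. Therefore
\begin{equation}\label{eq:climb}
\sum_j\sin(\alpha_j+\delta_j)\le\sum_j\sin\alpha_j .
\end{equation}
Equality requires that there are no short edges, that all $E_j$ have length 1, and that both ends lie on the walls.

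Suppose that $\delta_m\le0$. Put $\delta_{m+1}=0$ and $\eta_j=\delta_{j+1}-\delta_j\ge0$. The left side of~\eqref{eq:climb} minus the right side is
\[-\sum_j\eta_j\sum_{i\le j}\cos\alpha_i+O\Bigl(\bigl(\textstyle\sum_j\eta_j\bigr)^2\Bigr).\]
By~\eqref{eq:cos}, for small $\eta_j$ this is positive unless they all vanish. So all $\delta_j$ are 0, and equality holds in~\eqref{eq:climb}.
\end{proof}

\begin{definition}
A \emph{clamp} consists of an opening hook, one edge called the \emph{coupling}, and a closing hook that turns the same way. We use two kinds, described here with the opening hook in the position above.
\begin{itemize}
\item In a \emph{short clamp} both hooks are ordinary and have the same angle $\beta\in(r/2,\min(r,\theta/2))$. The first link of the closing hook has direction $\beta-\theta$, so its first wall has heading $2\beta-\theta<0$. The coupling is short, and its direction is strictly between $2\beta-\theta$ and $0$ (Fig.~\ref{fig:hook}, right).
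\item In a \emph{long clamp} the coupling has length in $(1,2)$, and the chain turns right by exactly $\theta$ at both its ends. The opening and closing hooks may have different angles $\beta_A$ and $\beta_B$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:clamp}
Suppose that a discrete curvature-constrained path shadows a short clamp, or that a long-legged path shadows a long clamp. If the path respects the four walls, then it runs along exact shifts of both hooks.
\end{lemma}
\begin{proof}
Consider the right turn from the last edge along the opening hook to the first edge along the closing hook. By Lemma~\ref{lem:hook} and its mirror image, this turn is at least as large as in the clamp. In the clamp it equals $\theta$ or $2\theta$, respectively, which is the most that the path is allowed. So equality holds in both applications of Lemma~\ref{lem:hook}.
\end{proof}

\subsection{Thin corridors}\label{sec:corridors}
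We will join clamps into a \emph{network}: a finite directed graph drawn with straight edges, which may cross. Edges other than links are called \emph{connectors}. All edges at a wall's vertex will point strictly into the free side. A network is in \emph{general position} if its vertices are distinct points, no vertex lies inside an edge, and no two edges at a vertex form a straight angle.

The \emph{corridor} of the network is the set of points within $L_\infty$-distance $\rho$ of it. Here $\rho$ is a small rational number. From now on, constants in $O(\cdot)$ may depend on the network, but not on $\rho$ or $\eps$.

\begin{lemma}\label{lem:corridor}
If the network is in general position and $\rho$ is small, then every segment in the corridor lies within $O(\rho)$ of a single edge.
\end{lemma}
\begin{proof}
The corridor is a union of convex sets, one for each of the $M$ edges. Hence a subsegment of relative length at least $1/M$ lies within $2\rho$ of one edge $e$. The whole segment then lies in a strip of width $O(\rho)$ around the line of $e$. Near an endpoint $v$ of $e$ only the edges at $v$ contribute to the corridor, and none of them prolongs $e$. So a cross-section of the strip at distance $O(\rho)$ beyond $v$ misses the corridor. The segment cannot pass it.
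\end{proof}

Our scenes are obtained from the corridor by three kinds of cuts, with $\eps$ much smaller than $\rho$.
\begin{description}
\item[Walls.] In a small fixed disk around the vertex of each wall, we remove the part of the corridor beyond the wall. No other part of the wall line is an obstacle.
\item[Gates.] We choose a point of a link that lies on no other edge, and shift it by $\pm\eps/3$. We remove two thin open triangles that have these points as tips and reach out of the corridor on opposite sides. A shift of the hook by $x$ passes the gate exactly when $|x|\le\eps/3$.
\item[Pinholes.] These are two such triangles with a common tip, placed across a connector. The tip is within $O(\eps)$ of a point of the connector that lies on no other edge. Any edge that runs along the whole connector must pass through the tip.
\end{description}

The next lemma lets us lead a chain of gadgets to any place. By a \emph{motion} we mean an orientation-preserving isometry of the plane.

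\begin{lemma}\label{lem:steer}
Let $\mathcal M$ be a nonempty open set of motions. Every motion is a product of exactly $n$ members of $\mathcal M$, for all sufficiently large $n$.
\end{lemma}
\begin{proof}
The set $\mathcal M$ contains rotations of two different prime orders $n_1,n_2$. Hence the identity is a product of $n$ members for all large $n$. The products of $n_1$ members form a neighborhood of the identity. The group of motions is connected, so every motion is a finite product of elements of this neighborhood.
\end{proof}

\section{Paths with short edges}\label{sec:short}
In this section all clamps are short. We use the machine with $\sigma=1$ and $\Gamma=2$, for which $x\mapsto x/(1-x)$ is a valid squaring. Let $\mathbb K=\mathbb Q(\cos\theta,\sin\theta)$.

\subsection{The network}
A \emph{joint} is a short connector from the end of a clamp to the start of an opening hook that turns the other way. We require that the walls at its two ends have the same heading, and that it leaves the first wall into the free side at an angle in $(0,\theta/2)$. It then reaches the second wall from the free side. The turns at its ends go opposite ways, and are less than $\theta/2+r/2<\theta$. A \emph{stage} consists of a joint, a left-turning clamp, a joint and a right-turning clamp.

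The network has a right-turning clamp $K_q$ for every state $q$. For every instruction from $q$ to $q'$ it has a \emph{wire}: a chain of at least two stages that begins at the end of $K_q$ and has $K_{q'}$ as its last clamp. The other clamps of the wire are \emph{inner}; they belong to that wire only. One more joint leads from the clamp of the accepting state to a final opening hook. The start point and direction of the first link of that hook form the target configuration $\mathcal V$.

\begin{lemma}\label{lem:net1}
There is such a network with distinct vertices in $\mathbb K^2$, no three of which are collinear.
\end{lemma}
\begin{proof}
Call an angle \emph{rational} if its sine and cosine are rational. Such angles form a dense group containing $\pi$. Let all $K_q$ be translates of one clamp with rational $\beta$ and last heading $\pi$.

Attach to each clamp the frame given by its last vertex and last heading. Relative to the initial frame, a stage performs a motion with rotation angle $2(\beta-\tilde\beta)$. Here $\beta$ and $\tilde\beta$ are the angles of its right-turning and left-turning clamps. We can vary $\beta$ in an interval and the vector of a joint in an open set. So the motions of stages contain an open set. For each wire, fix the last stage arbitrarily, and obtain the preceding stages from Lemma~\ref{lem:steer}.

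Along a wire, the sum of the differences $\beta-\tilde\beta$ is a multiple of $\pi$. Perturb the angles of the inner clamps to rational ones with the same sum. Rotate the hooks slightly so that all required relations between directions hold again. Now all link vectors and unit heading vectors are in $\mathbb K^2$.

The conditions on couplings and joints are open. Hence each hook can be translated slightly, independently of the others. Three vertices of one hook are distinct points of a circle, so they are not collinear. Among any other three vertices, one is alone in its hook. Thus generic translations that put the hooks in $\mathbb K^2$ finish the proof.
\end{proof}

\subsection{Pinholes do the arithmetic}
Put a pinhole on a connector between two hooks. If the first hook is shifted by $x$, the pinhole determines the shift $x'$ of the second hook, by central projection from one wall to the other. This is a M\"obius map that fixes 0. As the pinhole ranges over the interior of the connector, the derivative at 0 takes every positive value for a coupling, and every negative value for a joint. The pinhole is in $\mathbb K^2$ if the derivative is in $\mathbb K$.

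Give each hook a nonzero \emph{scale} $\tau$, so that the derivative is the ratio $\tau'/\tau$ of the two scales. The walls of a joint are parallel, so there
\[\tau'/x'=\tau/x .\]
The walls of a coupling meet at a point that is at some distance $d>0$ ahead of the first vertex and $d'>0$ behind the second. The projection fixes this point, so it takes $x=d$ to $x'=-d'$. Therefore
\begin{equation}\label{eq:mobius}
\frac{\tau'}{x'}=\frac\tau x-\Bigl(\frac\tau d+\frac{\tau'}{d'}\Bigr).
\end{equation}

\begin{lemma}\label{lem:pinholes}
Pinholes in $\mathbb K^2$ can be placed on all connectors, except the joint to the target, so that every wire performs its instruction. That is, the shift of the closing hook of $K_{q'}$ is the result of applying the instruction to the shift of the closing hook of $K_q$.
\end{lemma}
\begin{proof}
First put a pinhole on the coupling of each $K_q$, at a point of $\mathbb K^2$ on no other edge. Now consider one wire. Give the closing hook of $K_q$ at its start the scale 1, and the closing hook of $K_{q'}$ at its end the scale $\lambda>0$. This determines the scale of the opening hook of $K_{q'}$. The scales of the inner hooks are free, except that they are positive in right-turning clamps and negative in left-turning ones. By~\eqref{eq:mobius} the wire computes
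\[x\mapsto\frac{\lambda x}{1-\nu x},\qquad \nu=\sum_{\text{couplings}}\Bigl(\frac\tau d+\frac{\tau'}{d'}\Bigr).\]
We want $(\lambda,\nu)$ to be $(1/b,0)$ for a push, $(b,0)$ for a pop, and $(1,1)$ for the squaring.

There are inner clamps turning each way. So the scales giving the desired $\nu$ form a nonempty open subset of a hyperplane defined over $\mathbb K$. Its equation involves all the inner scales, of which there are at least four. A pinhole falls on a crossing only if one of finitely many linear equations in at most two scales holds. We can therefore choose scales in $\mathbb K$ that avoid all crossings.

It remains to add the constants. The first joint of the wire computes $x\mapsto-\mu x$ for some $\mu>0$. Moving its pinhole by $t$ in the shift direction changes this to $x\mapsto-\mu\bigl(x-t(1+1/\mu)\bigr)$. A suitable $t=O(\eps)$ in $\mathbb K$ gives the push or the pop.
\end{proof}

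\subsection{Reachability}
\begin{lemma}\label{lem:follow1}
Let $\rho$ be small. Suppose that a discrete curvature-constrained path in the corridor begins with a non-short edge running forward along a link, and ends with a non-short edge. Then it shadows a directed walk in the network, within distance $O(\rho)$.
\end{lemma}
\begin{proof}
All connectors are short. So by Lemma~\ref{lem:corridor} the endpoints of any non-short edge are within $O(\rho)$ of the two endpoints of a link. Let a non-short edge $E$ run forward along a link $e$ that ends at $v$. Let the next non-short edge $E'$ run along a link $e'$, starting near its endpoint $v'$.

If $v'=v$, then $e'\ne e$ by Lemma~\ref{lem:turn}. Hence $e'$ is the next link of the same hook.

If $v'\ne v$, there is a short edge between $E$ and $E'$. By Lemma~\ref{lem:corridor} and general position, it runs along a network edge $vv'$. This edge is not $e$, since the path cannot reverse. It is not the next link either, since then $E$ and $E'$ would differ in direction by about $2\theta$ or $\pi-\theta$. So it is a connector leaving $v$, and $e'$ is the first link of the next hook.
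\end{proof}

\begin{theorem}\label{thm:short}
Let $0<\theta<\pi/2$ and $\pi/\theta\notin\mathbb Z$. There are a scene $F$ (with pinholes), a unit vector $U$ and a configuration $\mathcal V$, all with coordinates in $\mathbb Q(\cos\theta,\sin\theta)$, such that the halting problem reduces to the following question. Given a rational number $x$, does $F$ contain a discrete curvature-constrained path from $((x,0),U)$ to $\mathcal V$?
\end{theorem}
For $\theta=\arccos\frac45$, for example, all coordinates are rational.
\begin{proof}
Take the network of Lemma~\ref{lem:net1}, translated so that the clamp of the initial state ends at the origin. Let $U$ be the direction of the last link of that clamp. Choose $\rho$ small, and then $\eps=b^{-N}$ much smaller. Form $F$ by cutting into the corridor all walls, the pinholes of Lemma~\ref{lem:pinholes}, and a gate on the closing hook of every $K_q$. For a word $y$ take $x=x_y$. The pre-edge is then the last link of the initial clamp, shifted by $x_y$.

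Suppose that a path exists. By Lemma~\ref{lem:follow1}, with its pre-edge and post-edge it shadows a directed walk to the target. This walk is a sequence of wires from the initial state to the accepting state, followed by the final joint. By Lemma~\ref{lem:clamp} the path runs along exact shifts of all hooks in these wires. Consecutive hooks are joined by a single edge, which passes through the pinhole. So the shifts at the clamps $K_q$ obey the instructions, and the gates keep them in range. They form an accepting run, and $y\in Y$ by Lemma~\ref{lem:machine}.

Conversely, let $y\in Y$. By Lemma~\ref{lem:machine} there is an accepting run in which the squaring is $x\mapsto x/(1-x)$. Follow its wires, shift each hook as the pinholes dictate, and go straight from the last clamp to the target. The register is at most $\eps/3$ in absolute value at each state. So all shifts are $O(\eps)$, however long the run is, and the path stays in $F$. Links keep their lengths and directions. In particular the total turn over each coupling is exactly $\theta$. Connectors stay short, and the turns at their ends keep their signs and stay below $\theta$. Thus the path obeys all three rules.
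\end{proof}

\section{Paths without short edges}\label{sec:long}
We now show that for long-legged paths no pinholes are needed. In this section all clamps are long and turn right. A clamp is \emph{ordinary} if both its hooks are.

\subsection{Walls do the arithmetic}
By Lemma~\ref{lem:clamp}, a long-legged path turns by exactly $\theta$ at both ends of a coupling. So its edge there is parallel to the coupling. The two adjacent walls make angles $\theta-\beta_A$ and $-(\theta-\beta_B)$ with the coupling. Hence the shifts $x,x'$ of the two hooks satisfy
\begin{equation}\label{eq:factor}
x'=-\frac{\sin(\theta-\beta_A)}{\sin(\theta-\beta_B)}\,x .
\end{equation}
We join clamps at \emph{hinges}. At a hinge the last vertex of one clamp is the first vertex of the next, and their walls there coincide, with the same heading. The two hooks at a hinge are then shifted equally. The turn at a hinge is the sum of their angles $\beta'$; for ordinary hooks it is less than $r<\theta$. A \emph{run} is a chain of ordinary clamps joined at hinges. It multiplies the shift by the product of the factors in~\eqref{eq:factor}.

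For the squaring we use one clamp whose hooks have slightly non-parallel walls. We measure positions along its first and last walls from their vertices, in the direction opposite to the heading. The next lemma is proved in Appendix~\ref{app:square}.

\begin{lemma}\label{lem:square}
There are a long clamp, a sign $\sigma$ and a constant $\Gamma$ with the following property. For every coupling length $L>1$ close to 1, the walls can be turned slightly about their vertices, and numbers $\lambda,\lambda'\ne0$ can be chosen, so that:
\begin{enumerate}
\item if a long-legged path shadows the clamp, respects the walls, starts on the first wall at position $\lambda x$ and ends on the last wall at position $\lambda'z$, then $|z-x-\sigma x^2|\le\Gamma|x|^3$;
\item for every small $x>0$ there is such a path within $O(x)$ of the clamp.
\end{enumerate}
The walls, $\lambda$ and $\lambda'$ depend continuously on $L$, up to and including $L=1$, where $\lambda,\lambda'$ are still nonzero.
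\end{lemma}

\subsection{The network}
Use the machine with these $\sigma$ and $\Gamma$. Each state is now represented by a single vertex with a wall. This vertex serves as the hinge between all wires that enter the state and all wires that leave it.

The wire of a push is a run with factor $1/b$. The wire of a pop is a run with factor $b$. The wire of the squaring is a run with factor $\lambda$, then the clamp of Lemma~\ref{lem:square}, then a run with factor $1/\lambda'$.

From the accepting state there leaves an \emph{exit}. It consists of a link making a small angle with the wall, a connector longer than 1, and another link, with two right turns of $\theta/2$. The start point and direction of its last link form the target $\mathcal V$. The next lemma is proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net2}
There is such a network in general position, with all turns at hinges less than $\theta$, and with the following property. For some $\eta\in(0,1/3)$, all connectors are shorter than $1+\eta$, and any two connector endpoints are more than $3\eta$ apart. If $\cos\theta$ is algebraic, the vertices and the wall directions can be taken algebraic.
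\end{lemma}

To add the constant of a push or a pop, choose a hinge inside its run, with turn $\varphi\in(0,r)$. The directions of the couplings before and after this hinge differ by $2k\theta+\varphi$. Modulo $2\pi$ this equals $2(\theta-r)+\varphi\in(0,\pi)$, so the couplings are not parallel. Translate the three walls of the two hooks at the hinge by a vector parallel to the first coupling, and measure the shifts of these hooks from their translated positions. Lemma~\ref{lem:clamp} still applies. The relation~\eqref{eq:factor} is unchanged at the first coupling, and gains an additive constant at the second. A translation by $O(\eps)$ gives the constant that we need. We move only the walls; the corridor stays in place.

\subsection{Reachability}
\begin{lemma}\label{lem:follow2}
Let $\rho$ be small. Suppose that a long-legged path in the corridor begins by running forward along a link, and ends along a link. Then it shadows a directed walk in the network, within distance $O(\rho)$.
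\end{lemma}
\begin{proof}
By Lemma~\ref{lem:corridor}, each edge of the path runs along an edge of the network. Corresponding endpoints are within $O(\rho)$ for a link, and within $\eta+O(\rho)$ for a connector. Let two consecutive edges run along $e$ and $e'$, with their common vertex near the endpoint $v$ of $e$ and the endpoint $v'$ of $e'$.

If both $e$ and $e'$ are connectors, then $|vv'|<3\eta$, so $v=v'$. If $e$ is a link, then $v$ is within $O(\rho)$ of $e'$. By general position it is an endpoint of $e'$, so again $v=v'$. The case where $e'$ is a link is symmetric.

Suppose that the path runs forward along $e$. To leave $v$ backward along an incoming edge, it would have to turn by more than $\pi/2$. So it runs forward along $e'$. Finally, connectors are adjacent only to links. Hence every vertex of the path is within $O(\rho)$ of its network vertex.
\end{proof}

\begin{theorem}\label{thm:long}
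Let $0<\theta<\pi/2$ and $\pi/\theta\notin\mathbb Z$. There are a closed polygon with holes $F$, a unit vector $U$ and a configuration $\mathcal V$ such that the halting problem reduces to the following question. Given a rational number $x$, does $F$ contain a polygonal path from $((x,0),U)$ to $\mathcal V$ with all edges of length at least 1 and all turns at most $\theta$? If $\cos\theta$ is algebraic, all coordinates can be taken algebraic.
\end{theorem}
\begin{proof}
Take the network of Lemma~\ref{lem:net2}. Place it so that the vertex of the initial state is the origin and its wall has heading $\pi$. Let $U$ be the direction of the last link of some wire entering that state. Choose $\rho$ small, and then $\eps=b^{-N}$ much smaller. Form $F$ by cutting into the corridor all walls, translated as above, and a gate on the last hook of every wire.

Near a vertex or a crossing $v$ of the network, the corridor is a union of convex polygons that all contain the square of side $2\rho$ centered at $v$. So, even after a wall is cut, $F$ is locally star-shaped with respect to every point of an open set. Its boundary there is therefore simple. Gates have positive width. Thus $F$ is a polygon with holes.

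For a word $y$ take $x=x_y$. If a path exists, then by Lemma~\ref{lem:follow2} it goes through a sequence of wires from the initial state to the accepting state. By Lemma~\ref{lem:clamp} it runs along exact shifts of the hooks of all ordinary clamps. In particular it enters and leaves the squaring clamp on the walls. By~\eqref{eq:factor} and Lemma~\ref{lem:square}(1), its shifts at the states obey the instructions. The gates keep them in range. So $y\in Y$ by Lemma~\ref{lem:machine}.

Conversely, let $y\in Y$. Perform the pushes given by Lemma~\ref{lem:machine}, using shifted hooks. Cross the squaring clamp by Lemma~\ref{lem:square}(2), and then perform the pops. Finally shift the first link of the exit, and go from its end straight to the target. All displacements are $O(\eps)$, so the path stays in $F$. Connectors remain longer than 1, and the turns at hinges and in the exit remain below $\theta$. All other lengths and turns are unchanged or are covered by Lemma~\ref{lem:square}(2).
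\end{proof}

\begin{corollary}
Let $\theta$ satisfy~\eqref{eq:theta}, with $\cos\theta$ algebraic. In each of the scenes of Theorems~\ref{thm:short} and~\ref{thm:long}, the rational $x$ from which the target is reachable form a complete recursively enumerable set. No computable function of $x$ bounds, on this set, the length needed to reach the target.
\end{corollary}
\begin{proof}
The existence of a path with a given number of edges is a first-order statement about the reals with algebraic coefficients. So it is decidable by Tarski's theorem~\cite{bpr}, and the set is recursively enumerable. A path of length at most $\Lambda$ has at most $2\Lambda+1$ edges. A computable bound on the length would therefore make the set decidable.
\end{proof}

\section{Conclusion}
In the empty plane, discrete curvature-constrained motion imitates smooth motion closely. Among polygonal obstacles the two differ sharply, at least for acute turn bounds that do not divide $\pi$. The cause is that the width of a discrete circle depends on the direction, however fine the discretization.

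Three questions remain open here. The first is the case $\pi/\theta\in\mathbb Z$, that is, $\theta=2\pi/n$ with $n$ even. There every hook has $\beta>\theta/2$, so short clamps do not exist, and the first and last links of a long clamp overlap. The second is whether Theorem~\ref{thm:short} holds without pinholes. The third is the complexity of the problem when some tolerance is allowed. Our paths touch the walls and meet the turn and length bounds exactly, and the proofs depend on this.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:square}}\label{app:square}
The opening hook $A$ is ordinary, so $\beta_A\in(r/2,r)$. The closing hook $B$ has $k-1$ links, so $\beta_B+\beta_B'=r+\theta$ and $\beta_B\in((r+\theta)/2,\theta)$. Changing $\beta_A$ or $\beta_B$ turns the walls and leaves the chain as it is. We will also tilt the first wall of $A$ and the last wall of $B$.

Put the coupling on the horizontal axis, pointing right. Describe a nearby directed line by its direction $\delta$ and its offset $h$, so that its points $P$ satisfy $\langle P,(-\sin\delta,\cos\delta)\rangle=h$. For given $h$, hook $A$ bounds $\delta$ from below and hook $B$ bounds it from above. We will make the two bounds agree up to a cubic term.

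\paragraph{Slacks}
Consider a chain of $m=k$ edges close to $A$ that ends on the line $(\delta,h)$. Its \emph{slacks} are
\begin{itemize}
\item the amounts $l_j$ by which its edge lengths exceed 1;
\item the amounts $\eta_j$ by which its right turns, including the turn onto the line, fall short of $\theta$;
\item the signed distances $d_0,d_1$ of its ends from the two walls, positive on the free side.
\end{itemize}
The chain obeys the rules and respects the walls exactly when the vector $s$ of slacks is nonnegative. The chain is determined analytically by $\delta$, $h$ and the slacks other than $d_0$. For parallel walls,
\[d_0=\sum_j\sin\alpha_j-d_1-\sum_j(1+l_j)\sin(\alpha_j+\delta-\eta_j-\dots-\eta_m).\]
By~\eqref{eq:cos}, at the origin this has a positive derivative in $\delta$ and negative derivatives in $d_1$, $l_j$ and $\eta_j$. So we can solve for $\delta=\Delta_A(h,s)$, where $\Delta_A$ is analytic and has a positive derivative in every slack. This remains true after a small tilt of the first wall. The whole chain is an analytic function of $(h,s)$. By symmetry, $B$ gives $\delta=\Delta_B(h,s')$, with a negative derivative in every slack.

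\paragraph{Zero slack}
For either hook put
\[\chi=\frac{\beta-\beta'}2,\qquad\zeta=\theta-\beta,\qquad C=\cot\chi>0,\qquad Z=\cot\zeta>0 .\]
When $s=0$, the chain is a copy of $A$ rotated by $\delta$, with its ends on the walls. In coordinates where its second wall has heading 0, the vector from its start to its end is $D(-\sin(\chi+\delta),\cos(\chi+\delta))$ for a constant $D>0$. So its start is raised by $D(\cos\chi-\cos(\chi+\delta))=D\sin\chi\cdot S(\delta)$, where
\[S(\delta)=\sin\delta+C(1-\cos\delta).\]
Give the first wall the slope $tD\sin\chi\sin\zeta$, with $t\ne0$ small. The start then moves horizontally by $S(\delta)/(t\sin\zeta)$. The end moves along its wall by the same amount, plus a function of $\delta$ that does not depend on $t$. A unit of this movement changes $h$ by $\sin(\zeta-\delta)$. Therefore
\[th=P(\delta)+tQ(\delta),\]
where $Q$ is analytic, independent of $t$, and zero at 0, and
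\[P(\delta)=S(\delta)(\cos\delta-Z\sin\delta)=\delta+\Bigl(\frac C2-Z\Bigr)\delta^2-\Bigl(\frac23+\frac{CZ}2\Bigr)\delta^3+O(\delta^4).\]
For $B$ the same holds with $-\delta$ in place of $\delta$. We use the tilt parameter $-t/\mu$ for $B$, with $\mu$ close to 1. The two zero-slack curves are then
\begin{equation}\label{eq:curves}
th=P_A(\delta)+tQ_A(\delta)\qquad\text{and}\qquad th=-\mu P_B(-\delta)+tQ_B(-\delta).
\end{equation}

\paragraph{Choice of the angles}
We claim that the angles can be chosen so that
\begin{equation}\label{eq:match}
C_A-2Z_A=2Z_B-C_B\qquad\text{and}\qquad C_AZ_A\ne C_BZ_B .
\end{equation}
As $\beta_B\uparrow\theta$, we have $Z_B\to\infty$ and $C_B\to\cot\frac{\theta-r}2$. The function $C_A-2Z_A$ has a negative derivative in $\beta_A$, and tends to $\infty$ as $\beta_A\downarrow r/2$. So for $\beta_B$ close to $\theta$ the equation in~\eqref{eq:match} has a solution $\beta_A$. In the limit $\beta_A\to r/2$ and $C_A/Z_B\to2$. Hence
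\[\frac{C_AZ_A}{C_BZ_B}\;\longrightarrow\;\frac{2\cot(\theta-r/2)}{\cot\frac{\theta-r}2}<\frac{2\cot(\theta-r)}{\cot\frac{\theta-r}2}=1-\tan^2\frac{\theta-r}2<1 .\]
This proves the claim. Fix such a $\beta_B$ with rational cosine.

At $t=0$ and $\mu=1$, by~\eqref{eq:match}, the right sides in~\eqref{eq:curves} have equal linear and quadratic coefficients and different cubic ones. Consider the differences of the linear and of the quadratic coefficients as functions of $(\mu,\beta_A)$. Their Jacobian is triangular, with diagonal entries $-1$ and $\frac{d}{d\beta_A}(C_A/2-Z_A)\ne0$. By the implicit function theorem, for all small $t$ and all $L$ near 1 we can adjust $\mu$ and $\beta_A$ continuously so that both differences stay zero. The cubic coefficients still differ. Fix one small rational $t\ne0$. Inverting~\eqref{eq:curves} gives
\begin{equation}\label{eq:cubic}
\Delta_B(h,0)-\Delta_A(h,0)=\kappa h^3+O(h^4),\qquad\kappa\ne0 .
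\end{equation}
From here on all constants are uniform for $L$ near 1.

\paragraph{The estimate}
A path as in the lemma satisfies $\Delta_A(h,s)=\Delta_B(h,s')$ with $s,s'\ge0$. The signs of the derivatives and~\eqref{eq:cubic} imply that all slacks are $O(|h|^3)$. Put $\delta_0=\Delta_A(h,0)$, which has the same order as $h$. Up to $O(|\delta_0|^3)$, the positions of the two ends of the path are fixed nonzero multiples of
\[S_A(\delta_0)=\delta_0+\tfrac12C_A\delta_0^2+O(|\delta_0|^3)\qquad\text{and}\qquad-S_B(-\delta_0)=\delta_0-\tfrac12C_B\delta_0^2+O(|\delta_0|^3).\]
Call these positions $\xi$ and $\xi'$ after dividing by the two multiples. Then
\[\xi'=\xi-\tfrac12(C_A+C_B)\,\xi^2+O(|\xi|^3).\]

Conversely, let $h$ be small with $\kappa h>0$. By~\eqref{eq:cubic} we can solve $\Delta_A(h,s)=\Delta_B(h,0)$ by giving one $\eta_j$ a positive value $O(|h|^3)$ and keeping the other slacks zero. The resulting path has its ends on the walls and is within $O(|h|)$ of the clamp. Its middle edge is longer than 1, because $L>1$ and $h$ is small. So every small $\xi$ of one particular sign occurs.

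Finally write $\xi=cx$ and $\xi'=cz$, where $c$ has that sign and $|c|=2/(C_A+C_B)$. Then $z=x+\sigma x^2+O(|x|^3)$ with $\sigma=\pm1$, which gives both statements. \qed

\section{Proof of Lemma~\ref{lem:net2}}\label{app:net}
We first build the network with all connectors of length exactly 1, and then perturb it.

\paragraph{Runs}
With a unit coupling, an ordinary clamp is a chain of $2k+1$ consecutive unit chords of a circle. Its shape does not depend on $\beta_A$ and $\beta_B$. Its first vertex, the ends of its coupling, and its last vertex lie at central angles
\[0,\qquad\pi+\theta-r,\qquad\pi+2\theta-r,\qquad2\pi+3\theta-2r .\]
These are four distinct points, since $0<r<\theta<\pi/2$. The same holds for the squaring clamp, whose last vertex is at $2\pi+2\theta-2r$.

Attach to a clamp the frame given by its last vertex and last link. In this appendix a \emph{stage} consists of three ordinary clamps, each preceded by a hinge with a turn in $(0,r)$. Changing one of the turns rotates the final frame about that hinge. For a suitable middle turn the three hinges are not collinear, and then the three infinitesimal rotations are independent. So on a small open set of turns, the motion of the stage is a diffeomorphism onto an open set $\mathcal M$. We use only such stages.

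Place the state vertices with their walls, and the squaring clamp, arbitrarily, and attach the exit. Attach the first and the last clamp of every run to the appropriate wall, at an angle $\beta'\in(0,r/2)$. Take these angles so small that the turns at these hinges are less than $\theta$. By Lemma~\ref{lem:steer}, a sequence of at least four stages leads from the frame of the first clamp to the frame of the last clamp. We may choose the parity of the number of clamps, and thus the sign of the factor of the run.

At a hinge inside a run the wall is not yet fixed. Choosing it amounts to splitting the turn as $\beta'_B+\beta'_A$, with both terms in $(0,r/2)$. By~\eqref{eq:factor} the hinge contributes
\[\frac{\sin(\theta-r+\beta'_A)}{\sin(\theta-r+\beta'_B)}\]
to the factor, and this ranges over a neighborhood of 1. By Lemma~\ref{lem:steer} some sequence of stages has the identity as its motion. Insert it into the run a large even number of times. Then the required factor lies in the interior of the range that the walls can produce. This survives small perturbations, so we choose these walls last.

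\paragraph{Separating two pieces}
Call the clamps and the exit \emph{pieces}. Given two pieces, delete from every run a non-final stage containing neither of them. What remains is a forest of hinged pieces. We may slightly translate a tree, or slightly rotate a branch about a hinge. The deleted stages can then be put back with slightly changed turns.

Suppose that a vertex $v$ of the first piece lies on an edge of the second, and that the two pieces do not share a hinge located at the point $v$. If they are in different trees, a translation moves $v$ off the edge. Otherwise some hinge between them is not located at $v$. This holds by assumption if the pieces are adjacent, and otherwise because the two ends of a clamp are distinct points. Rotating about that hinge moves $v$ along a circle relative to the second piece, and so off the edge. A small enough move creates no new incidence.

\paragraph{Perturbation}
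The ends of a connector differ from the first and last vertices of its piece. So the moves above make all connector endpoints distinct. Let their least distance be $4\eta$, where $\eta\le1/4$. All further changes will be small compared with $\eta$.

Now lengthen every connector slightly, and close the runs again by adjusting the turns of one stage in each. Within a clamp this translates one hook relative to the other, along the coupling. No link is parallel to the coupling, since $j\theta$ is not a multiple of $\pi$ for $1\le j\le k$. So, for all but finitely many lengths, no vertex of one hook lies on a link of the other. The line of the coupling meets each hook only at its end, because $(k+1)\theta<2\pi$. Thus each piece is in general position by itself.

The moves above now remove all remaining incidences between vertices and edges of different pieces. No two edges at a vertex form a straight angle: at a hinge they point into one side of the wall, and elsewhere the turn is $\theta$ or $\theta/2$. Finally we choose the walls inside the runs to obtain the required factors.

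Suppose that $\cos\theta$ is algebraic. All conditions on the vertices and walls, including those on the Taylor coefficients in Appendix~\ref{app:square}, are semialgebraic over the real algebraic numbers. Algebraic points are dense in every such set~\cite{bpr}. So there is an algebraic solution arbitrarily close to the one constructed. \qed

\end{document}
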